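# Delayed Reinforcement Learning by Imitating the Right Expert: An Exact Small-Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When observations arrive late, a practical way to act is to imitate an expert trained without delay. Existing guarantees compare the imitator with its expert. They do not determine what the best delayed policy achieves, or which expert to imitate. We answer both questions for smooth, invertible and possibly unstable systems with small noise, under two controllability conditions. In dimension $n$, with noise level $\sigma$ and delay $\Delta$, the optimal delayed return is asymptotically the value of an *undelayed* problem with one constraint: the average log-determinant of the Jacobian of the dynamics must be at most $n\log(1/\sigma)/\Delta$. Imitating a suitable undelayed expert attains this value, whereas imitating the optimal undelayed expert can be as bad as acting at random. The cost of delay is therefore set by the growth of volume rather than by the largest Lyapunov exponent. For a damped inverted pendulum, the optimal loss is $\Theta(1/\log(1/\sigma))$ at every delay beyond the usual prediction horizon, including infinite delay.

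## 1 Introduction

An agent that sees the state $\Delta$ steps late must act before it knows where the system is. The problem becomes Markovian once the pending actions are appended to the last observation, but the dimension of this augmented state grows with the delay. Liotet et al. (2022) proposed a shortcut, Delayed Imitation with Dataset Aggregation (DIDA). One first solves the task without delay, then trains a delayed policy to reproduce the resulting expert. They bound the loss relative to the expert in terms of Lipschitz constants and of the uncertainty about the current state, and conclude that smooth experts are preferable.

On unstable tasks this uncertainty grows exponentially with the delay, at a rate that depends on where the expert takes the system. Noise of size $\sigma$, amplified at rate $\lambda_1$, becomes macroscopic after $\log(1/\sigma)/\lambda_1$ steps. One might expect good control to be impossible beyond this prediction horizon. We show that it can remain possible, and we compute the best achievable return.

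Consider dynamics $s_{t+1}=f(s_t,a_t)+\sigma\xi_t$ in dimension $n$, and let $\sigma\to0$ with $\Delta/\log(1/\sigma)\to\tau$. Under the assumptions of Section 2, the optimal average reward over all delayed policies converges to

$$
\max\Big\{\int r\,d\mu\;:\;\int\log\det D_sf\,d\mu\le \frac n\tau\Big\},
$$

where $\mu$ ranges over the stationary state-action distributions of the noiseless, undelayed system. This has three consequences.

1. **Delay reduces to one scalar constraint.** No augmented state appears in the formula.
2. **Imitation is asymptotically lossless.** For a suitable expert, DIDA is optimal among all delayed policies. That expert solves the constrained problem, and occasionally performs a short maneuver that turns stretched directions of uncertainty into contracting ones.
3. **Instability alone does not make delay costly.** If the system contracts volume, the constraint is inactive, and even an agent with no observations is asymptotically optimal.

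We formalize the problem in Sections 2 and 3 and discuss earlier work in Section 4. Section 5 constructs the expert, Section 6 states the results, and Section 7 applies them to three tasks. All proofs are in the appendices.

## 2 Preliminaries

**Reinforcement Learning.** The state space $\mathcal S$ is a compact subset of $\mathbb M$, a product of $n$ lines or circles with its flat metric. Differences of nearby states are vectors of $\mathbb R^n$. The action space $\mathcal A\subset\mathbb R^d$ is compact and convex, with nonempty interior. From a given state $s_0=s^\circ$, the system evolves as

$$
s_{t+1}=f(s_t,a_t)+\sigma\xi_t .
$$

The $\xi_t$ are i.i.d., with a bounded density $\nu$ supported in the unit ball. We assume that $\mathcal S$ contains a neighborhood of $f(\mathcal S\times\mathcal A)$, so that the state stays in $\mathcal S$ for small $\sigma$.

The reward $r$ is Lipschitz. The normalized return is $J_\gamma(\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tr(s_t,a_t)$ for $\gamma<1$, and $J_1(\pi)=\liminf_H \frac1H\mathbb E\sum_{t<H}r(s_t,a_t)$.

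**Smooth Invertible MDPs.** We assume that $f:\mathbb M\times\mathbb R^d\to\mathbb M$ is $C^2$ and that, for each $a\in\mathcal A$, the map $f(\cdot,a)$ is injective with $\det D_sf>0$. This holds when $f$ is the flow of a smooth differential equation over one sampling period. We make no stability assumption. The *volume growth* is

$$
\ell(s,a)=\log\det D_sf(s,a).
$$

A *path* $w=(s_0,a_0,\dots,a_{k-1},s_k)$ is a noiseless trajectory in $\mathcal S$, with any starting state. Its length is $|w|=k$, and $r(w)$ and $\ell(w)$ are the sums of $r$ and $\ell$ over its steps. A *loop* is a path from $s^\circ$ to $s^\circ$.

Along a path we write $A_t=D_sf(s_t,a_t)$ and $B_t=D_af(s_t,a_t)$. The path is *controllable* if its actions are interior to $\mathcal A$ and the derivative of $s_k$ with respect to $(a_0,\dots,a_{k-1})$ has rank $n$.

The *normalized Jacobian* of $w$ is $e^{-\ell(w)/n}A_{k-1}\cdots A_0$. It belongs to the group $\mathsf G=SL(n,\mathbb R)$. If all normalized Jacobians are symplectic, as for Hamiltonian systems with uniform damping, one may instead take $\mathsf G$ to be the symplectic group.

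**Assumption 1 (Closing).** There is a constant $D$ such that every path $w$ admits a loop $w'$ with $\big||w'|-|w|\big|\le D$, $\;r(w')\ge r(w)-D$ and $\ell(w')\le\ell(w)+D$.

This holds if any two states are joined by a path of bounded length, that is, if the noiseless MDP has finite diameter. It also holds if $\ell$ is constant and $r$ is maximized at an equilibrium that lies on a loop.

**Assumption 2 (Steering).**
- **(a)** Some loop contains a controllable segment.
- **(b)** There is a constant $D$ such that every orthogonal matrix in $\mathsf G$ is the normalized Jacobian of a loop of length at most $D$.

Part (b) says that the agent can rotate a small cloud of states. It follows from (a) when $n=1$. Proposition 6 gives a rank test for the whole assumption.

## 3 Problem definition

Let $\Delta\in\{1,2,\dots,\infty\}$ and $t_0=\max(t-\Delta,0)$. A *$\Delta$-delayed policy* chooses $a_t$ as a measurable function of $t$, of $s_0,\dots,s_{t_0}$, and of a random seed independent of the noise. When $\Delta=\infty$, it observes nothing after the initial state. We write $J_\gamma^*(\sigma,\Delta)$ for the supremum of $J_\gamma$ over these policies.

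The augmented state is $x_t=(s_{t_0},a_{t_0},\dots,a_{t-1})$. The *belief* $b(\cdot|x_t)$ is the law of the state obtained by applying these actions from $s_{t_0}$. For an undelayed expert $\pi_E$, the *DIDA policy* is

$$
\tilde\pi(\cdot|x)=\int \pi_E(\cdot|s)\,b(ds|x).
$$

This is the perfectly imitated policy analyzed by Liotet et al. (2022). Our guarantees for it also hold for their squared-loss variant, which plays the mean of $\tilde\pi(\cdot|x)$. A *periodic* expert may also depend on $t$ modulo its period, and its DIDA policy is defined in the same way at each time.

Let $\mathcal O$ be the set of probability measures $\mu$ on $\mathcal S\times\mathcal A$ under which $s$ and $f(s,a)$ have the same law. It is convex and weakly compact, and it contains the empirical measure of every nonempty loop. Writing $\mu(h)=\int h\,d\mu$, define

$$
\ell_{\min}=\min_{\mu\in\mathcal O}\mu(\ell),\qquad W(c)=\max\{\mu(r):\mu\in\mathcal O,\ \mu(\ell)\le c\}. \tag{1}
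$$

The function $W$ is concave and nondecreasing on $[\ell_{\min},\infty)$, and $\ell_{\min}\le0$ by Lemma A.3.

Throughout, $L=\log(1/\sigma)$. The letter $C$ denotes positive constants that may depend on the system, but never on $\sigma$, $\Delta$ or $\gamma$.

## 4 Related works

The reduction to an augmented MDP is classical (Katsikopoulos and Engelbrecht, 2003), as is acting on a predicted state (Walsh et al., 2009; Krstic, 2009). Liotet et al. (2022) bound the gap between DIDA and its expert, and Wu et al. (2024) give related bounds between two different delays. These bounds take the spread of the belief, or the mismatch between policies, as an input. Pareek et al. (2026) document a sharp collapse of returns under delay, and bound the action error by a quantity exponential in $\Delta$. Claussen and Schuster (2002) describe a trade-off between delay and Lyapunov exponent in the local control of chaotic maps. To our knowledge, no formula for the optimal return of a general nonlinear task was known at this scale of delay.

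A second line of work studies the choice of expert. Policies based on the belief alone can be suboptimal (Liotet et al., 2021). Warrington et al. (2021) adapt the expert to the imitator during training. Song et al. (2025) show experimentally that the expert trained for the target environment need not be the best one to distill. We identify an asymptotically optimal expert when the missing information is due to delay.

Our proofs adapt ideas from control theory and dynamical systems. Counting volume is standard in control under communication constraints (Touchette and Lloyd, 2000; Colonius and Kawan, 2009). In particular, Garcia et al. (2021) bound the required channel capacity from below by an averaged log-determinant. Lemma 1 applies this idea to observations that are exact but late.

Equalizing Lyapunov exponents by rotating expanding directions into contracting ones is an idea of Mañé, developed by Bonatti et al. (2003) and Bochi and Viana (2005). Related mechanisms underlie vibrational control (Meerkov, 1980), stabilization by noise (Arnold et al., 1983) and periodic output feedback (Leonov, 2002). Mombaur et al. (2005) optimize open-loop stable motions numerically. The cut-and-paste argument in Lemma A.4 is modeled on Burago (1992). Our contribution is to show that volume counting and rotation give matching bounds on the delayed return, and that imitation attains them.

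## 5 Choosing an Expert for Delays

### 5.1 Echoing Uncertainty

During the delay, all states compatible with the last observation receive the same actions. The agent controls the volume of this cloud only through the states and actions it visits. It can, however, control the shape of the cloud at little cost.

Near a saddle with multipliers $3$ and $1/4$, for example, the cloud becomes long and thin. If the agent turns it by a right angle after $m$ steps, the next $m$ steps contract the long axis and stretch the short one. Both axes are then multiplied by $(3/4)^m$. The turn takes a bounded number of steps, however large $m$ is. We call it an *echo*, by analogy with spin echoes (Hahn, 1950).

### 5.2 The Echo Expert

The following procedure turns any loop into an expert.

> **Algorithm 1: Echo expert**
>
> **Input:** a loop $w$. **Output:** a periodic undelayed expert $\pi_E$.
>
> 1. Append to $w$ a fixed loop given by Assumption 2(a). Let $Q$ be the normalized Jacobian of the result.
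> 2. Choose an orthogonal $R\in\mathsf G$ with $(RQ)^n=\pm I$ (Lemma A.1).
> 3. Append a loop of length at most $D$ with normalized Jacobian $R$. Call the whole loop $\bar w$, and repeat it forever to obtain $(\bar s_t,\bar a_t)_{t\ge0}$.
> 4. On the controllable segment from step 1, take the gains $K_t$ of Lemma A.2. Elsewhere set $K_t=0$.
> 5. Return $\pi_E(t,s)=\bar a_t+\chi(|s-\bar s_t|)\,K_t(s-\bar s_t)$.

Here $\chi$ is a fixed Lipschitz cutoff that equals $1$ near zero. Its support is small enough to keep the actions in $\mathcal A$. The Lipschitz constant of the expert does not depend on $w$.

To approach the optimal delayed return, we solve (1) with a slightly tightened constraint and convert the solution into a loop (Lemma A.4). We then apply Algorithm 1 and imitate the result.

## 6 Theoretical analysis of the approach

The first result restricts every delayed policy. It needs neither Assumption 1 nor Assumption 2.

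**Lemma 1 (Delayed Volume Inequality).** For small $\sigma$, every $\Delta$-delayed policy, every $u\ge0$ and every integer $1\le k\le\Delta$,

$$
\mathbb E\exp\Big(\sum_{t=u+1}^{u+k}\ell(s_t,a_t)\Big)\le\|\nu\|_\infty\operatorname{vol}(\mathcal S)\,\sigma^{-n}.
$$

The second shows that, for an echo expert, volume growth is essentially the only restriction.

**Proposition 2.** Under Assumption 2, there is a constant $C_1\ge1$ with the following property. Run Algorithm 1 on any loop, and let $N=|\bar w|$ and $\lambda=\ell(\bar w)/(nN)$. Suppose that $\eta\in(0,1]$ satisfies

$$
e^{C_1N}\,\sigma\sum_{k=0}^{\Delta}e^{(\lambda+\eta)k}\le\eta. \tag{2}
$$

Then, almost surely, the DIDA policy keeps $|s_t-\bar s_t|+|a_t-\bar a_t|\le\eta$ for all $t\ge0$.

Together they give our main result.

**Theorem 3.** Under Assumptions 1 and 2, there are $C,\sigma_1>0$ such that the following holds for all $\sigma\le\sigma_1$, all $\Delta\in\{1,\dots,\infty\}$ and all $\gamma\in[0,1]$. Let $c=nL/\Delta$, suppose $c>\ell_{\min}$, and set

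$$
\kappa=1+\frac1{c-\ell_{\min}},\qquad \varepsilon=C\kappa\Big(\frac1{\sqrt L}+(1-\gamma)L\Big).
$$

- **(a)** Every $\Delta$-delayed policy satisfies $J_\gamma\le W(c)+\varepsilon$.
- **(b)** There is a periodic, deterministic, $C$-Lipschitz undelayed expert whose DIDA policy satisfies $J_\gamma\ge W(c)-\varepsilon$.

The condition $c>\ell_{\min}$ is automatic for finite delays. If $\ell_{\min}<0$, then $\kappa$ is bounded and the error is uniform over all delays. In the limit, the expert needs no clock.

**Corollary 4.** Suppose that Assumptions 1 and 2 hold. Let $\sigma\to0$ with $\Delta/L\to\tau\in(0,\infty]$ and $(1-\gamma)L\to0$. If $\tau=\infty$, suppose also that $\ell_{\min}<0$. Then

$$
J^*_\gamma(\sigma,\Delta)\;\longrightarrow\; W(n/\tau)=\min_{\beta\ge0}\Big\{\frac{\beta n}{\tau}+\max_{\mu\in\mathcal O}\mu(r-\beta\ell)\Big\}.
$$

If in addition $D_af$ never vanishes, then for each $\epsilon>0$ there is a stationary, deterministic, Lipschitz expert, independent of $\sigma$, whose DIDA policy satisfies $\liminf J_\gamma\ge W(n/\tau)-\epsilon$.

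Delay thus acts as a penalty $\beta\log\det D_sf$ on the undelayed reward. For balancing tasks in which volume does not grow, we can also determine the exact order of the remaining loss.

**Theorem 5.** Let $(s^*,a^*)$ maximize $r$, with value $r^*$, and suppose that $f(s^*,a^*)=s^*$. The following statements hold for small $\sigma$.

- **(a)** Suppose that Assumption 2 holds and that $s^*$ lies on a loop. If $\ell(s^*,a^*)<0$, then the DIDA policy of an echo expert satisfies $J_1\ge r^*-C/L$ for every $\Delta\le\infty$. If $\ell\equiv0$, the same holds for every $\Delta\le\sigma^{-1/3}$.
- **(b)** Suppose that the maximizer is unique and that $D_sf(s^*,a^*)$ has spectral radius $e^{\lambda_1}>1$. Fix $\epsilon>0$. Then $J_1^*(\sigma,\Delta)\le r^*-1/(C_\epsilon L)$ for every $\Delta\ge(1+\epsilon)L/\lambda_1$.

The proof of (b) shows that, beyond the prediction horizon, every policy must keep leaving a neighborhood of $(s^*,a^*)$. Part (a) shows that it can do so briefly and deliberately.

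Finally, Assumption 2 can be checked on a single closed path, such as an oscillatory rest position.

**Proposition 6 (Rank Test).** Let $z$ lie on a loop. Let $w$ be a path from $z$ to $z$ with interior actions, whose normalized Jacobian is similar to an orthogonal matrix. Consider the map that sends a sequence of $|w|$ actions, applied from $z$, to its endpoint and normalized Jacobian in $\mathbb M\times\mathsf G$. If this map has a surjective derivative at $w$, then Assumption 2 holds.

## 7 Examples

### 7.1 Setting

We solve three tasks analytically.

**Pendulum.** The state $(\theta,v)$ consists of the angle from upright and the angular velocity. The noiseless dynamics are

$$
v'=\rho v+g\sin\theta+a,\qquad \theta'=\theta+v',\qquad |a|\le a_{\max}.
$$

We take $g>0$, $\;0<\rho<1$ and $0<1+\rho-g<2\sqrt\rho$, so that the hanging position $s^\circ=(\pi,0)$ is underdamped. The state space is $\{|v|\le V\}$ with $V>(g+a_{\max})/(1-\rho)$, and $r=\cos\theta-v^2-a^2$. We assume that the torque suffices to swing up to $(0,0)$ and back to $s^\circ$. This holds, for instance, if $a_{\max}>g$.

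**Circle.** On $\mathbb R/2\pi\mathbb Z$, let $f(s,a)=s+g\sin s+a$ with $0<g<1$ and $|a|\le1$. The reward is $r=\cos s$.

**Torus.** On $\mathbb R^2/\mathbb Z^2$, start at $s^\circ=0$. The action is $(u,\vartheta)\in[-1,1]^2\times[-\pi,\pi]$, and

$$
f(s,u,\vartheta)=T\,h_\vartheta(s)+u,\qquad T=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
$$

The map $h_\vartheta$ rotates the circle of radius $x$ about the origin by the angle $\vartheta\chi_0(x)$. Here $\chi_0$ is smooth, equals $1$ near zero, and vanishes for $x\ge1/4$. The reward is $r=\cos2\pi s^{(1)}+\cos2\pi s^{(2)}-\vartheta^2$.

### 7.2 Results

**Proposition 7.** Fix $\epsilon>0$ and let $\sigma\to0$.

- **(a) Pendulum.** Let $e^{\lambda_1}$ be the unstable eigenvalue at the upright position. Uniformly over $(1+\epsilon)L/\lambda_1\le\Delta\le\infty$, we have $1-J_1^*(\sigma,\Delta)=\Theta(1/L)$. DIDA attains this order.
- **(b) Circle.** Uniformly over all delays,
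$$
J^*_1(\sigma,\Delta)=\min\Big\{1,\ \frac{2L/\Delta-\log(1-g^2)}{\log(1+g)-\log(1-g)}\Big\}+O(L^{-1/2}).
$$
- **(c) Torus.** Let $\lambda_1=\log\frac{3+\sqrt5}2$ and $(1+\epsilon)L/\lambda_1\le\Delta\le\sigma^{-1/3}$. DIDA with an echo expert has $J_1\to2=\max r$. DIDA with any optimal discounted undelayed expert has $J_1\to0$.

In (a), a controller with bounded torque and no sensors keeps the noisy pendulum near upright for a fraction $1-O(1/L)$ of the time, forever. In (b), the constraint becomes active and the formula gives the whole curve of return against delay.

In (c), the limit $0$ is also the return of choosing $u$ uniformly at random with $\vartheta=0$. The proof applies to every policy that keeps $\vartheta=0$, so smoothing the optimal expert does not help. Removing $\vartheta$ from the action space also shows that Assumption 2(b) cannot be dropped from Theorem 3.

## 8 Conclusion

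For smooth invertible systems that can be steered, delayed control with small noise reduces to undelayed control under a volume constraint, followed by imitation. The expert to imitate solves the constrained problem and adds occasional echoes. It can differ substantially from the optimal undelayed policy.

The results are asymptotic, and their errors decay only logarithmically in $\sigma$. Theorem 5 shows that this is unavoidable, although we do not know whether the general rate $L^{-1/2}$ is sharp. We have assumed bounded noise and exact imitation, and have not studied the number of samples needed to learn the expert. Non-invertible dynamics, such as inelastic contacts, remain open, as does the exact limit when Assumption 2(b) fails.

## References

- Arnold, L., Crauel, H., and Wihstutz, V. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.
- Bochi, J. and Viana, M. The Lyapunov exponents of generic volume-preserving and symplectic maps. *Ann. of Math.*, 161, 2005.
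- Bonatti, C., Díaz, L. J., and Pujals, E. R. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. *Ann. of Math.*, 158, 2003.
- Burago, D. Periodic metrics. *Adv. Soviet Math.*, 9, 1992.
- Claussen, J. C. and Schuster, H. G. Stability borders of feedback control of delayed measured systems. arXiv:nlin/0204031, 2002.
- Colonius, F. and Kawan, C. Invariance entropy for control systems. *SIAM J. Control Optim.*, 48, 2009.
- Garcia, N., Kawan, C., and Yüksel, S. Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: a volume growth approach. *SIAM J. Control Optim.*, 59, 2021.
- Hahn, E. L. Spin echoes. *Phys. Rev.*, 80, 1950.
- Katsikopoulos, K. V. and Engelbrecht, S. E. Markov decision processes with delays and asynchronous cost collection. *IEEE Trans. Automat. Control*, 48, 2003.
- Krstic, M. *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.
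- Leonov, G. A. Brockett's problem in the theory of stability of linear differential equations. *St. Petersburg Math. J.*, 13, 2002.
- Liotet, P., Venneri, E., and Restelli, M. Learning a belief representation for delayed reinforcement learning. *IJCNN*, 2021.
- Liotet, P., Maran, D., Bisi, L., and Restelli, M. Delayed reinforcement learning by imitation. *ICML*, 2022. arXiv:2205.05569.
- Meerkov, S. M. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, 25, 1980.
- Mombaur, K. D., Bock, H. G., Schlöder, J. P., and Longman, R. W. Open-loop stable solutions of periodic optimal control problems in robotics. *ZAMM*, 85, 2005.
- Pareek, M., Shah, A., and Purohit, A. Surviving the delay cliff in continuous control RL: when smooth open-loop Smith prediction beats recurrent policies and neural filtering. arXiv:2612.25689, 2026.
- Song, Y., Rohatgi, D., Singh, A., and Bagnell, J. A. To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207, 2025.
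- Stromquist, W. and Woodall, D. R. Sets on which several measures agree. *J. Math. Anal. Appl.*, 108, 1985.
- Touchette, H. and Lloyd, S. Information-theoretic limits of control. *Phys. Rev. Lett.*, 84, 2000.
- Walsh, T. J., Nouri, A., Li, L., and Littman, M. L. Learning and planning in environments with delayed feedback. *Auton. Agents Multi-Agent Syst.*, 18, 2009.
- Warrington, A., Lavington, J. W., Ścibior, A., Schmidt, M., and Wood, F. Robust asymmetric learning in POMDPs. *ICML*, 2021.
- Wu, Q., et al. Boosting reinforcement learning with strongly delayed feedback through auxiliary short delays. *ICML*, 2024. arXiv:2402.03141.

## A General Results

We will use the following fact. If $S_H=\mathbb E\sum_{t<H}r(s_t,a_t)\le \alpha H+\alpha'$ for all $H\ge1$, then

$$
J_\gamma\le \alpha+(1-\gamma)\alpha'. \tag{3}
$$

The same holds with both inequalities reversed. For $\gamma<1$, this follows from the identity $J_\gamma=(1-\gamma)^2\sum_{H\ge1}\gamma^{H-1}S_H$.

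### A.1 Linear algebra

**Lemma A.1.** For every $Q\in\mathsf G$ there is an orthogonal $R\in\mathsf G$ with $(RQ)^n=\pm I$.

*Proof.* Write $Q=U\Sigma V^\top$, where $U,V\in\mathsf G$ are orthogonal and $\Sigma\in\mathsf G$ is positive diagonal. This is the singular value decomposition, or its symplectic version, in which $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_1^{-1})$.

For $SL(n,\mathbb R)$, define $Pe_i=e_{i+1}$ for $i<n$ and $Pe_n=(-1)^{n-1}e_1$. Then $\det P=1$ and $(P\Sigma)^n=(-1)^{n-1}(\det\Sigma)I=\pm I$.

For the symplectic group, let $P$ be the standard symplectic matrix. Then $\Sigma P=P\Sigma^{-1}$, so $(P\Sigma)^2=-I$, and $n$ is even.

In both cases take $R=VPU^\top$, which gives $RQ=V(P\Sigma)V^\top$. ∎

**Lemma A.2.** Along a controllable path of length $k$, there are matrices $K_j$ such that $(A_{k-1}+B_{k-1}K_{k-1})\cdots(A_0+B_0K_0)=0$.

*Proof.* Let $V_j$ be the subspace of vectors that the linearized system can steer from time $j$ to zero at time $k$. Then $V_0=\mathbb R^n$ and $V_k=\{0\}$. For each $x$ in a basis of $V_j$, choose $K_jx$ so that $A_jx+B_jK_jx\in V_{j+1}$. Extend $K_j$ linearly to $\mathbb R^n$. ∎

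### A.2 Stationary measures and loops

**Lemma A.3.** The set $\mathcal O$ is nonempty, and $\ell_{\min}\le0$.

*Proof.* Fix $a$ and let $F=f(\cdot,a)$. By injectivity, $\int_{\mathcal S}\det DF^k=\operatorname{vol}F^k(\mathcal S)\le\operatorname{vol}\mathcal S$. Since $\operatorname{vol}\mathcal S>0$, some path $w_k$ of length $k$ has $\ell(w_k)\le0$. Any weak limit point $\mu$ of the empirical measures of the $w_k$ lies in $\mathcal O$ and satisfies $\mu(\ell)\le0$. ∎

**Lemma A.4.** Under Assumption 1, for every $\mu\in\mathcal O$ and every integer $m\ge1$ there is a loop $w$ with

$$
\big||w|-m\big|\le C,\qquad r(w)\ge m\mu(r)-C,\qquad \ell(w)\le m\mu(\ell)+C,
$$

where $C$ does not depend on $\mu$ or $m$.

*Proof.* Draw $s_0$ from the state marginal of $\mu$, and run the noiseless system for $m$ steps with $a_t\sim\mu(\cdot|s_t)$. Each pair $(s_t,a_t)$ has law $\mu$. By Carathéodory's theorem in the plane, there are paths $w_1,w_2,w_3$ of length $m$ and convex weights $p_i$ such that

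$$
m\,(\mu(r),\mu(\ell))=\sum_{i=1}^3p_i\,(r(w_i),\ell(w_i)).
$$

We use the following theorem of Stromquist and Woodall (1985). Given $k$ nonatomic probability measures on an interval and $p\in[0,1]$, some union of at most $k$ subintervals has measure $p$ under each of them.

View the values of $r$ and $\ell$ along $w_i$ as step functions on $[0,m]$. Apply the theorem to the densities proportional to $1$, $\;r+\|r\|_\infty+1$ and $\ell+\|\ell\|_\infty+1$. We obtain at most three intervals of total length $p_im$, over which $r$ and $\ell$ integrate to $p_ir(w_i)$ and $p_i\ell(w_i)$.

Round all endpoints to integers. This gives at most nine paths whose total length, reward and volume growth are within $C$ of $m$, $m\mu(r)$ and $m\mu(\ell)$. Replace each by a loop using Assumption 1, and concatenate these loops. ∎

### A.3 Proof of Proposition 6

The path $w$ is controllable. Inserting it into a loop through $z$ gives Assumption 2(a).

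Let $Q$ be the normalized Jacobian of $w$. By the submersion theorem, $Q$ has an open neighborhood $\mathcal U\subset\mathsf G$ whose elements are normalized Jacobians of closed paths at $z$ of length $|w|$.

Since $Q$ is similar to an orthogonal matrix, its powers return arbitrarily close to $I$. Hence $Q^{1-j}\in\mathcal U$ for some $j\ge1$. The set $\mathcal V=\mathcal UQ^{j-1}$ is then an open neighborhood of $I$, realized by closed paths of length $j|w|$.

The group $\mathsf G$ is connected, so the increasing open sets $\mathcal V^i$ cover it. Every compact subset of $\mathsf G$ is therefore realized by closed paths at $z$ of bounded length.

Let $Q_1$ and $Q_2$ be the normalized Jacobians of fixed paths from $s^\circ$ to $z$ and from $z$ to $s^\circ$. Applying the previous statement to the compact set $\{Q_2^{-1}RQ_1^{-1}:R\in\mathsf G\text{ orthogonal}\}$ gives Assumption 2(b). ∎

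## B Bounding the Return of Every Delayed Policy

### B.1 Proof of Lemma 1

Condition on the policy's seed and on all $\xi_t$ with $t\ne u$. This fixes $s_0,\dots,s_u$. Since $k\le\Delta$, it also fixes $a_0,\dots,a_{u+k}$. Conditionally, $s_{u+1}$ lies in $\mathcal S$ and has density at most $\|\nu\|_\infty\sigma^{-n}$.

Let $F$ be the composition of the maps $f(\cdot,a_t)+\sigma\xi_t$ for $t=u+1,\dots,u+k$. Under the conditioning, $F$ is a fixed injective map of $\mathcal S$ into itself. The exponential in the statement equals $\det DF(s_{u+1})$, so its conditional expectation is at most

$$
\|\nu\|_\infty\sigma^{-n}\int_{\mathcal S}\det DF=\|\nu\|_\infty\sigma^{-n}\operatorname{vol}F(\mathcal S)\le\|\nu\|_\infty\sigma^{-n}\operatorname{vol}\mathcal S.\qquad∎
$$

### B.2 Proof of Theorem 3(a)

Let $\Lambda=\|\ell\|_\infty$. If $c\ge\Lambda$, set $\beta=0$, which is then a supergradient of $W$ at $c$. Otherwise let $\beta$ be any supergradient at $c$. By monotonicity and concavity,

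$$
0\le\beta\le\frac{W(c)-W(\ell_{\min})}{c-\ell_{\min}}\le C\kappa .
$$

Put $\psi=W(c)-\beta c$, so that $|\psi|\le C\kappa$. Every $\mu\in\mathcal O$ satisfies

$$
\mu(r)\le W(\mu(\ell))\le\psi+\beta\mu(\ell). \tag{4}
$$

In particular, $r(w)-\beta\ell(w)\le\psi|w|$ for every loop. Assumption 1 then gives, for every path,

$$
r(w)-\beta\ell(w)\le\psi|w|+C\kappa. \tag{5}
$$

Cut the noisy trajectory into blocks of $m=\lceil\sqrt L\rceil$ steps, the last one possibly shorter. Compare each block with the path that has the same first state and the same actions. Their distance is at most $\sigma e^{Cm}$, which is at most $1/m$ for small $\sigma$. Since $r$ and $\ell$ are Lipschitz, (5) yields, almost surely,

$$
\sum_{t<H}(r-\beta\ell)(s_t,a_t)\le\psi H+C\kappa\Big(\frac Hm+1\Big). \tag{6}
$$

Next, cut the times $1,\dots,H-1$ into at most $H/\Delta+1$ blocks of length at most $\Delta$. By Lemma 1 and Jensen's inequality, the expected sum of $\ell$ over each block is at most $nL+C$. Hence

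$$
\mathbb E\sum_{t<H}\ell(s_t,a_t)\le cH+\frac{CH}\Delta+CL. \tag{7}
$$

If $\beta>0$, then $c<\Lambda$, and so $1/\Delta=c/(nL)\le C/L$. Adding $\beta$ times (7) to the expectation of (6) gives

$$
S_H\le H\Big(W(c)+\frac{C\kappa}{\sqrt L}\Big)+C\kappa L .
$$

We conclude by (3). ∎

### B.3 Proof of Theorem 5(b)

Constants in this proof may depend on $\epsilon$. Choose $\lambda'$ with $\lambda_1/(1+\epsilon)<\lambda'<\lambda_1$. Let $A^*=D_sf(s^*,a^*)$, and split $\mathbb R^n=E\oplus E'$ into $A^*$-invariant subspaces, where $E$ corresponds to the eigenvalues of modulus $e^{\lambda_1}$.

There are norms for which $|A^*x|\ge\alpha|x|$ on $E$ and $|A^*y|\le\alpha'|y|$ on $E'$, with $\alpha>\max(\alpha',e^{\lambda'})$. Use the maximum of these norms on $E\oplus E'$. Every matrix in a small ball around $A^*$ then preserves the cone $\{|y|\le|x|\}$ and expands its vectors by a factor of at least $e^{\lambda'}$. Let $U$ be a small open ball around $(s^*,a^*)$ on which $D_sf$ stays in this ball of matrices.

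Set $k=\lfloor(1+\epsilon)L/\lambda_1\rfloor\le\Delta$, and condition as in Section B.1. Let $Y$ be the set of values of $s_{u+1}$ for which $(s_t,a_t)\in U$ for all $u<t\le u+k$.

Take two points of $Y$ on a line parallel to a fixed nonzero vector of $E$. Their trajectories receive the same actions and the same noise. At each step, their difference is multiplied by an average of $D_sf$ along a segment in $U$. It therefore stays in the cone and grows by a factor of at least $e^{\lambda'}$. As both trajectories remain in $U$, the two points are at distance at most $Ce^{-\lambda'k}$.

Since $s_{u+1}$ lies in a ball of radius $\sigma$, Fubini's theorem gives

$$
\mathbb P(s_{u+1}\in Y)\le C\sigma^{-n}\sigma^{n-1}e^{-\lambda'k}=Ce^{L-\lambda'k}\le\tfrac12
$$

for small $\sigma$. Outside $U$, the reward is below $r^*$ by a fixed positive amount. Every window of $k$ steps thus loses at least a constant in expectation, and $k\le CL$. ∎

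## C Bounding the Return of the Imitator

### C.1 Tracking a path

Fix an infinite path $(\bar s_t,\bar a_t)$ with $\bar s_0=s_0$, together with gains $K_t$. For $t\ge u$, let $\Phi_{t,u}=A_{t-1}\cdots A_u$. Let $\Psi_{t,u}$ be the corresponding product of the matrices $A_j+B_jK_j$.

**Lemma C.1.** There is a constant $M_0$, depending only on the system, with the following property. Let $M\ge M_0$ and $\lambda\ge-\log M$. Suppose that, for all $t\ge u$,

1. $\|\Phi_{t,u}\|\le Me^{\lambda(t-u)}$;
2. $\sum_{j=0}^t\|\Psi_{t,j}\|\le M$ and $\|K_t\|\le M$;
3. at time $t$, the expert plays $\bar a_t+K_t(s-\bar s_t)$ whenever $|s-\bar s_t|\le1/M$.

Let $\eta\in(0,1]$ and $\Gamma=\sum_{k=0}^\Delta e^{(\lambda+\eta)k}$. If $M^9\sigma\Gamma\le\eta$, then for every sequence of disturbances of norm at most $\sigma$, the DIDA policy satisfies

$$
|s_t-\bar s_t|+|a_t-\bar a_t|\le M^6\sigma\Gamma\le\eta\qquad\text{for all }t.
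$$

*Proof.* Let $C_0\ge1$ bound the first and second derivatives of $f$ on the unit neighborhood of $\mathcal S\times\mathcal A$. Take $M_0\ge100C_0$, large enough that balls of radius $1/M_0$ in $\mathbb M$ are Euclidean. Set

$$
\delta=2M\sigma\Gamma,\qquad \bar e=M^3\delta .
$$

Then $\sigma\le\delta\le\bar e$ and $M^4\bar e\le\eta\le1$.

Write $e_t=s_t-\bar s_t$. We prove by induction on $t$ that $|e_t|\le\bar e$ and that the belief at time $t$ is supported within distance $\delta$ of $s_t$. Both claims hold at $t=0$. Suppose that they hold at all times $u<t$.

*Actions.* Since $2\bar e\le1/M$, the expert is affine on the support of each of these beliefs. Hence

$$
a_u=\bar a_u+K_u(e_u+\zeta_u)\ \text{ with }|\zeta_u|\le\delta,\qquad\text{and so}\quad |a_u-\bar a_u|\le2M\bar e. \tag{8}
$$

This also holds for the squared-loss variant.

*Tracking error.* Taylor's formula and (8) give $e_{u+1}=(A_u+B_uK_u)e_u+z_u$, where

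$$
|z_u|\le C_0M\delta+\sigma+C_0(3M\bar e)^2\le\frac{11C_0}{M^2}\,\bar e\le\frac{\bar e}M .
$$

Since $e_t=\sum_{u<t}\Psi_{t,u+1}z_u$, condition 2 gives $|e_t|\le\bar e$.

*Spread of the belief.* Each point in the support of the belief is the endpoint $y_t$ of a trajectory that starts at $y_{t_0}=s_{t_0}$, uses the actions $a_{t_0},\dots,a_{t-1}$, and has disturbances of norm at most $\sigma$. Let $d_u=y_u-s_u$. As long as $|d_u|\le\delta$, we have

$$
d_{u+1}=(A_u+E_u)d_u+z'_u,
$$

where $|z'_u|\le2\sigma$ and $\|E_u\|\le C_0(\bar e+\delta+2M\bar e)\le M^2\bar e$.

Expand a product of $k$ consecutive matrices $A_u+E_u$. A term with $j$ factors $E_u$ contains at most $j+1$ runs of factors $A_u$. By condition 1, the norm of the product is at most

$$
\sum_{j=0}^k\binom kj M^{j+1}(M^2\bar e)^je^{\lambda(k-j)}=M(e^\lambda+M^3\bar e)^k\le Me^{(\lambda+\eta)k}.
$$

The last step uses $M^3\bar e\le\eta/M\le\eta e^\lambda$. Since $d_{t_0}=0$ and $t-t_0\le\Delta$, induction on $u$ gives $|d_{u+1}|\le2\sigma M\Gamma=\delta$ for all $t_0\le u<t$.

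This completes the induction on $t$. By (8), the total error is at most $3M\bar e=6M^5\sigma\Gamma\le M^6\sigma\Gamma$. ∎

### C.2 Proof of Proposition 2

The Jacobian over one period is $e^{N\lambda}RQ$, so $\Phi_{nN,0}=\pm e^{nN\lambda}I$. The product over any other window of $nN$ steps is conjugate to this scalar matrix, and hence equal to it. The matrices $A_t$ and the number $\lambda$ are bounded. Splitting a general window into windows of length $nN$ and a remainder therefore gives

$$
\|\Phi_{t,u}\|\le e^{CN}e^{\lambda(t-u)} .
$$

Every window of at least $2N$ steps contains a full copy of the controllable segment, so $\Psi$ vanishes on it by Lemma A.2. On shorter windows, $\|\Psi\|\le e^{CN}$.

The gains and the cutoff are fixed. Thus Lemma C.1 applies with $M=e^{CN}$ for a sufficiently large $C$, and we take $C_1=9C$. ∎

### C.3 Proof of Theorem 3(b)

Let $c_1=\min(c,\Lambda+1)$. Then $W(c_1)=W(c)$ and $\kappa(c_1-\ell_{\min})\ge1$. Let $m=\lceil\sqrt L\rceil$ and $p=h\kappa/m$, where the constant $h$ is chosen below.

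If $p>1$, then $\varepsilon$ exceeds the oscillation of $r$ once the constant in the theorem is large enough, and any constant expert works. We may therefore assume $p\le1$.

Let $\mu_1$ attain $W(c_1)$, let $\mu_0$ attain $\ell_{\min}$, and set $\mu=(1-p)\mu_1+p\mu_0$. Then

$$
\mu(r)\ge W(c)-Cp,\qquad\mu(\ell)\le c_1-h/m .
$$

Apply Lemma A.4 and then Algorithm 1, which adds a bounded number of steps. For small $\sigma$, the period satisfies $m/2\le N\le2m$, and

$$
\frac{r(\bar w)}N\ge\mu(r)-\frac Cm,\qquad n\lambda=\frac{\ell(\bar w)}N\le c_1-\frac{h-C}m ,
$$

with $C$ independent of $h$.

Put $\eta=1/m$ and $\Lambda'=(\Lambda+1)/n$. Choose $h$ large enough that

$$
\lambda+\eta\le\frac{c_1}n-\frac{h'}m,\qquad\text{where } h'=\max(1,\,24\Lambda'C_1).
$$

For every integer $0\le k\le\Delta$, we have $kc_1/n\le\min(L,\Lambda'k)$. Split the sum in (2) at $k=L/(2\Lambda')$. Using $L\ge m^2/4$ and $1-e^{-1/m}\ge1/(2m)$, we obtain

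$$
\begin{aligned}
\sigma\sum_{k=0}^\Delta e^{(\lambda+\eta)k}
&\le\Big(1+\frac L{2\Lambda'}\Big)e^{-L/2}+\sum_{k>L/(2\Lambda')}e^{-h'k/m}\\
&\le\Big(1+\frac L{2\Lambda'}\Big)e^{-L/2}+2m\,e^{-3C_1m}.
\end{aligned}
$$

The right side is $o(e^{-2C_1m}/m)$, uniformly in $\Delta$. Hence (2) holds for small $\sigma$.

Proposition 2 and the Lipschitz continuity of $r$ now give

$$
S_H\ge H\Big(\frac{r(\bar w)}N-\frac Cm\Big)-CN\ge H\Big(W(c)-\frac{C\kappa}{\sqrt L}\Big)-CL .
$$

We conclude by (3). ∎

### C.4 Proof of Corollary 4

The function $W$ is continuous at $n/\tau>\ell_{\min}$, so the limit follows from Theorem 3. In the dual formula, the minimum is at least $W(n/\tau)$ by weak duality. Inequality (4), with $c=n/\tau$, gives equality.

For the stationary expert, choose $\mu\in\mathcal O$ with $\mu(\ell)<n/\tau$ and $\mu(r)>W(n/\tau)-\epsilon/2$. Apply Lemma A.4 with a large fixed $m$, append two copies of the loop of Assumption 2(a), and run Algorithm 1. The resulting loop has the following properties.

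- Its mean reward exceeds $W(n/\tau)-\epsilon$.
- It contains three controllable segments with disjoint sets of action times.
- The spectral radius of $\Phi_{N,0}$ is less than $e^{N\lambda'}$ for some $\lambda'<1/\tau$.
- The spectral radius of $\Psi_{N,0}$ is less than $1$.

These properties survive small perturbations of the loop with the gains held fixed. We use such perturbations to make $\bar s_0,\dots,\bar s_{N-1}$ distinct.

Since $D_af\ne0$ and $\mathcal A$ is convex with nonempty interior, every action has arbitrarily small admissible changes that move the next state. Suppose that a controllable segment runs from time $p$ to time $q$, and let $0<j<N$. There are two ways to move $\bar s_j$.

- *If $p\ge j$,* change $\bar a_{j-1}$ slightly. By the implicit function theorem, the actions of the segment can be adjusted to restore $\bar s_q$. All states before time $j$ are unchanged.
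- *If $q\le j$,* change $\bar a_j$ slightly, and replace $\bar s_j$ by the nearby point that the new action sends to $\bar s_{j+1}$. Pull this point back to time $q$, and adjust the segment to reach the result from $\bar s_p$. All states up to time $p$ and after time $j$ are unchanged.

Both operations preserve $\bar s_0=\bar s_N=s^\circ$.

Now suppose that $\bar s_i=\bar s_j$ with $0\le i<j<N$. One of the three segments has neither $i$ nor $j$ strictly inside it. If that segment lies after $j$, or between $i$ and $j$, move $\bar s_j$. If it lies before $i$, move $\bar s_i$. In each case the other state stays fixed. A sufficiently small move keeps previously distinct states distinct, so finitely many moves suffice.

Define $\pi_E(s)=\bar a_t+K_t(s-\bar s_t)$ on small disjoint closed balls around the points $\bar s_t$, for $0\le t<N$. Extend this to a Lipschitz map on $\mathbb M$, and project its values onto $\mathcal A$.

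Lemma C.1 applies with exponent $\lambda'$ and a fixed $M$. Fix $\eta\in(0,1]$ with $\lambda'+\eta<1/\tau$. If $\tau=\infty$, then $\Gamma$ is bounded. Otherwise,

$$
\sigma\Gamma\le e^{-L}(\Delta+1)\max\big(1,e^{(\lambda'+\eta)\Delta}\big)\longrightarrow0 .
$$

In both cases the tracking error tends to zero uniformly in time, and (3) gives the claim. ∎

### C.5 Proof of Theorem 5(a)

Take a fixed loop through $s^*$, insert $m=\lfloor L/(4C_1)\rfloor$ steps at $(s^*,a^*)$, and run Algorithm 1. Then $e^{C_1N}\le C\sigma^{-1/4}$ and $r(\bar w)/N\ge r^*-C/L$.

If $\ell(s^*,a^*)<0$, take $\eta=1/m$. As $\sigma\to0$, the exponent $\lambda+\eta$ tends to $\ell(s^*,a^*)/n<0$. The sum in (2) is then bounded uniformly in $\Delta$, and the left side of (2) is at most $C\sigma^{3/4}\le\eta$.

If $\ell\equiv0$, then $\lambda=0$. Take $\eta=\sigma^{1/3}$. The sum is at most $e(\Delta+1)\le6\sigma^{-1/3}$, and the left side of (2) is at most $C\sigma^{5/12}\le\eta$.

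In both cases Proposition 2 gives $J_1\ge r(\bar w)/N-C\eta\ge r^*-C/L$. ∎

## D Details of the Examples

This appendix proves Proposition 7.

### D.1 Pendulum

The dynamics are injective, since $\theta=\theta'-v'$ and $v$ is then determined. With $q=g\cos\theta$, their derivatives are

$$
A=\begin{pmatrix}1+q&\rho\\ q&\rho\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix}.
$$

Thus $\ell\equiv\log\rho<0$. At $\theta=0$, the characteristic polynomial of $A$ takes the value $-g$ at $1$, so $A$ has an eigenvalue larger than $1$.

The vectors $B$ and $AB$ are independent. By the implicit function theorem, an equilibrium with an interior action is joined in both directions to all nearby states by paths of length two. If $a_{\max}>g$, every $(\theta,0)$ is such an equilibrium, and the swing-up assumption follows by connectedness.

By Theorem 5, it remains to verify Assumption 2. Choose an equilibrium $z=(\theta,0)$ close to $s^\circ$, with $\sin\theta\ne0$. It lies on a loop, and its action is interior. In a suitable real basis, $A/\sqrt\rho$ at $z$ is a rotation by an angle $\omega\in(0,\pi/2)$. We apply Proposition 6 to the constant path at $z$.

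Vary the actions by $u_t$. Let $x_t$ be the first variation of the state, and let $X_t=(\delta\Phi_{t,0})\Phi_{t,0}^{-1}$ be that of the Jacobian. The matrix $X_t$ is traceless, and

$$
x_{t+1}=Ax_t+Bu_t,\qquad X_{t+1}=AX_tA^{-1}+x_t^{(1)}Z,\qquad Z=(\partial_\theta A)A^{-1}.
$$

The matrix $Z$ is traceless and has rank one, so it is nonzero and nilpotent. We show that this five-dimensional linear system is controllable.

If it were not, the Hautus criterion would give a complex left eigenvector $(p,P)$ with $pB=0$, where $P$ is a linear form on traceless matrices. Its eigenvalue $\zeta$ is nonzero, because the system matrix is invertible. The eigenvector equations are

$$
pA+P(Z)\,(1,0)=\zeta p,\qquad P(AXA^{-1})=\zeta P(X).
$$

Since $pB=0$, we have $p=\alpha(1,-1)$ and $pA=\alpha(1,0)$. The first equation then forces $\alpha=0$ and $P(Z)=0$. In particular $P\ne0$.

In the basis above, conjugation by $A$ fixes the antisymmetric matrices and rotates the traceless symmetric ones by $2\omega$. Its eigenvalues $1$ and $e^{\pm2i\omega}$ are distinct. Hence $P(Z)=0$ means that one of the three eigencomponents of $Z$ vanishes. Since $Z$ is real, it must then be symmetric or antisymmetric in this basis. This is impossible for a nonzero nilpotent matrix.

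The system is therefore controllable in five steps, and Proposition 6 applies. ∎

### D.2 Circle

From any state, one step can produce any displacement in $[-(1-g),1-g]$. The diameter is therefore finite, and Assumption 1 holds. Staying at $s^\circ$ for one step is a controllable loop, so Assumption 2 holds as well.

Let $\ell_\pm=\log(1\pm g)$. Since $\ell=\log(1+gr)$, concavity gives

$$
\ell\ge\frac{1+r}2\,\ell_++\frac{1-r}2\,\ell_- ,
$$

with equality at the equilibria $0$ and $\pi$. Mixtures of these two equilibria are therefore optimal in (1), and

$$
W(c)=\min\Big\{1,\ \frac{2c-\ell_+-\ell_-}{\ell_+-\ell_-}\Big\}.
$$

As $\ell_{\min}=\ell_-<0$, the factor $\kappa$ is bounded, and Theorem 3 applies uniformly in $\Delta$. ∎

### D.3 Torus

The maps $T$ and $h_\vartheta$ preserve area, so $\ell\equiv0$. The control $u$ reaches every state in one step, which gives Assumptions 1 and 2(a).

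Let $R_\phi$ denote rotation by $\phi$. The matrix $TR_{\pi/2}$ has trace $0$ and determinant $1$, so its square is $-I$. The two-step loop with $u=0$ and angles $\pi/2+\phi$ and $\pi/2$, taken modulo $2\pi$, therefore has Jacobian $-R_\phi$. This proves Assumption 2(b), and Theorem 5(a) gives $J_1\to2$ for the echo expert.

Every action $(u,\vartheta)$ can be replaced by an action $(u',0)$ with the same transition law. If $\vartheta\ne0$, this strictly increases the reward. Every optimal discounted undelayed policy thus plays $\vartheta=0$ in every state, and so does its DIDA policy.

Consider any delayed policy with $\vartheta\equiv0$, and let $t\ge\Delta$. The state $s_t$ is the sum of $\sigma T^{\Delta-1}\xi_{t-\Delta}$ and a term independent of $\xi_{t-\Delta}$. With $\hat\nu(y)=\mathbb E\,e^{2\pi i\,y\cdot\xi_0}$, it follows that

$$
\big|\mathbb E\cos2\pi s_t^{(j)}\big|\le\big|\hat\nu(\sigma T^{\Delta-1}e_j)\big|,\qquad j=1,2.
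$$

Neither $e_1$ nor $e_2$ lies in the stable direction of $T$, so $|\sigma T^{\Delta-1}e_j|\ge\sigma^{-\epsilon}/C\to\infty$. By the Riemann–Lebesgue lemma, the right side tends to zero, uniformly in $t$ and in the policy. Hence $J_1\to0$. ∎
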